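\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\pr}{{\bf P}}
\newcommand{\exn}{{\bf E\,}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ze}{\zeta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lal}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\intr}[1]{\operatorname{int}(#1)}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\grad}{grad}

\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\title{A short proof of the necessary and sufficient conditions
for the local large deviation principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The local large deviation principle (LLDP) for random vectors $\ze_T\in\R^d$
describes, by means of a rate function $D$, the exponential decay as $T\to\infty$
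of the probability that $\ze_T$ is close to a given point. K.~Borovkov recently
related it to the limit
\[
A(\mu)=\lim_{T\to\infty}T^{-1}\ln\exn(e^{T\ip{\mu}{\ze_T}};\,|\ze_T|\le M_T),
\quad \mu\in\R^d,
\]
where $M_T\to\infty$ slowly enough. Under the LLDP, the limit exists and is the
Legendre--Fenchel transform of~$D$ (its effective domain may have empty interior).
If the limit exists and is essentially smooth, then the LLDP holds, $D$ being the
transform of~$A$. We give a short self-contained proof of both assertions for all
$d\ge1$. In the lower bound for probabilities, the tilting parameter is found by
minimising one penalised function. This treats all points where $D$ is finite at
once and removes the need for the duality theory of essentially smooth functions,
relative interiors and a separate boundary argument.

\bigskip\noindent
{\em Key words and phrases}: local large deviation principle, G\"artner--Ellis
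theorem, Legendre--Fenchel transform, essential smoothness, penalisation.

\bigskip\noindent
{\em AMS 2020 Subject Classification}: Primary 60F10; secondary 26B25.
\end{abstract}

\section{Introduction and the main result}

Ever since Cram\'er's work~\cite{Cr38} on sums of independent random variables,
exponential moments have been the principal tool for evaluating large deviation
probabilities. For general random vectors, the G\"artner--Ellis
theorem~\cite{Ga77,El84} leads from the asymptotics of these moments to the large
deviation principle, and Varadhan's lemma~\cite{Va66} leads back; see Sections~2.3
and~4.3 in~\cite{DeZe09}. Both results have integrability assumptions.
K.~Borovkov~\cite{Bo26} showed that these can be dropped if one truncates the
moments and asks only for the local form of the principle, which was studied
in~\cite{BoMo10,BoMo11}. The purpose of this note is to give a simpler proof of
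his theorem.

We keep the notation of~\cite{Bo26}. Let $\{\ze_T\}$ be a family of random vectors
in $\R^d$, $d\ge 1$, indexed by a discrete or continuous parameter $T\to\infty$.
We write $(\al)_\ep$ for the open Euclidean ball with centre $\al$ and
radius~$\ep$, put $B_M:=\{x\in\R^d:|x|\le M\}$ and, with $\ln 0:=-\infty$, set
\begin{align*}
p^-(\al,\ep)&:=\liminf_{T\to\infty}\frac1T\ln\pr(\ze_T\in(\al)_\ep),\\
p^+(\al,\ep)&:=\limsup_{T\to\infty}\frac1T\ln\pr(\ze_T\in(\al)_\ep).
\end{align*}

\begin{Def}
The family $\{\ze_T\}$ satisfies the {\em local large deviation principle\/}
(LLDP) with rate function $D:\R^d\to[0,\infty]$, $D\not\equiv\infty$, if
\begin{equation}\label{lldp}
\lim_{\ep\searrow0}p^-(\al,\ep)=\lim_{\ep\searrow0}p^+(\al,\ep)=-D(\al),
\quad \al\in\R^d.
\end{equation}
\end{Def}

The truncated exponential moments are
\[
E_{T,M}(\mu):=\exn(e^{T\ip{\mu}{\ze_T}};\,\ze_T\in B_M),\quad \mu\in\R^d.
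\]
We will say that a relation holds {\em for $M_T\to\infty$ slowly enough\/} if
there is a positive function $\widetilde M_T\to\infty$ such that the relation is
true whenever $M_T\to\infty$ and $M_T=O(\widetilde M_T)$.

\begin{Def}\label{def_wsff}
A function $A:\R^d\to(-\infty,\infty]$ is the {\em weak sense fundamental
function\/} (WSFF) of $\{\ze_T\}$ if, for $M_T\to\infty$ slowly enough, one has
\begin{equation}\label{wsff}
\lim_{T\to\infty}\frac1T\ln E_{T,M_T}(\mu)=A(\mu)\quad\mbox{for all }\mu\in\R^d.
\end{equation}
\end{Def}

The corresponding definition in~\cite{Bo26} has one further clause, which is
discussed in Remark~\ref{rem_int} below.

For $f:\R^d\to(-\infty,\infty]$, denote by $\dom f:=\{x:f(x)<\infty\}$ its
effective domain and by
\[
\lal_f(y):=\sup_{x\in\R^d}(\ip{x}{y}-f(x)),\quad y\in\R^d,
\]
its Legendre--Fenchel transform, which is always convex. A convex function $f$ is
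{\em essentially smooth\/} if $\intr{\dom f}$ is non-empty, $f$ is differentiable
on that set, and $f$ is {\em steep\/}: $|\grad f(x_n)|\to\infty$ whenever points
$x_n\in\intr{\dom f}$ converge to a point of $\partial\dom f$.

The result to be proved is Theorem~3 of~\cite{Bo26}.

\begin{Theorem}\label{t1}
{\rm (i)} Let $\{\ze_T\}$ satisfy the LLDP with rate function~$D$. Then
$A=\lal_D$ is the WSFF of $\{\ze_T\}$ in the sense of
Definition~{\rm\ref{def_wsff}}.

{\rm (ii)} Let $\{\ze_T\}$ have an essentially smooth WSFF~$A$. Then $\{\ze_T\}$
satisfies the LLDP with the convex rate function $D=\lal_A$.
\end{Theorem}

\begin{Rem}\label{rem_int}
Definition~4 in~\cite{Bo26} also requires that $\intr{\dom A}\ne\varnothing$.
In part~(ii) this is contained in essential smoothness. In part~(i) it has to be
left out, as it is in the abstract of~\cite{Bo26}, because it does not follow from
the LLDP. Indeed, if all the $\ze_T$ are standard normal, then \eqref{lldp} holds
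with $D\equiv0$, and $\dom\lal_D=\{0\}$.

It is easy to say exactly when the extra clause is met. A convex function has a
domain with non-empty interior iff it is bounded above on some ball, while
\[
\sup_{|h|\le r}\lal_D(\nu+h)=\sup_{\al}(\ip{\nu}{\al}+r|\al|-D(\al)).
\]
So the clause holds in~(i) iff $D(\al)\ge\ip{\nu}{\al}+r|\al|-C$ for some
$\nu\in\R^d$, $r>0$, $C<\infty$ and all~$\al$.
\end{Rem}

\begin{Rem}
Our proof of~(ii) uses~\eqref{wsff} for just one function $M_T\to\infty$, and it
applies unchanged when $M_T\equiv\infty$. It therefore also gives the lower bound
for open sets in the G\"artner--Ellis theorem under the essential smoothness
condition. Neither lower semicontinuity of $A$ nor the condition
$0\in\intr{\dom A}$ is used.
\end{Rem}

Both parts of the theorem have precursors. That suitably truncated cumulant
generating functions must converge when a large deviation rate exists was observed
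by Lynch~\cite{Ly78} in the univariate case. A version of the G\"artner--Ellis
theorem that does not assume $0\in\intr{\dom A}$ and yields the vague (that is,
local) principle is due to O'Brien~\cite{OB96}; we rely here on its description by
Comman~\cite{Co09}. The latter paper extends it to sub-probability measures on the
line, using compactness in a space of capacities, and for $d=1$ one can deduce~(ii)
from that extension.

The main difficulty is the lower bound in~(ii). Exponential tilting gives it at
points of the form $\grad A(\mu)$, and one has to reach the rest of $\dom D$. The
standard proof (see Theorem~2.3.6 in~\cite{DeZe09}) does this in two further
stages. First, the duality theory of \S26 in~\cite{Ro70}, which concerns lower
semicontinuous functions, shows that each point of the relative interior of
$\dom D$ is a gradient of~$A$. Then the other points are approximated from the
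relative interior. The proof in~\cite{Bo26} has the same plan, with the boundary
case written out for $d=1$, and so does the proof of the conditional univariate
version in~\cite{BoBo26}.

We replace both stages by a single minimisation. Given any $\al\in\dom D$ and
$\ep>0$, we tilt by a minimum point $\mu$ of
\[
A(\mu)-\ip{\mu}{\al}+\ep\sqrt{1+|\mu|^2}.
\]
The equation for the minimum point shows at once that $\grad A(\mu)$ lies in
$(\al)_\ep$, on the side of $\al$ where tilting costs no more than $D(\al)$. The
only property of convex functions that enters is that they lie above their tangent
planes. Apart from the radius~$M_T$, all the parameters stay fixed as $T\to\infty$.
In part~(i), we estimate one integral that does not depend on~$\mu$. This gives a
truncation level common to all~$\mu$, and infinite values of $D$ or $\lal_D$ need
no separate treatment.

The individual devices are familiar. Producing small gradients by adding a norm-like
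penalty is the idea behind the Br{\o}ndsted--Rockafellar theorem~\cite{BrRo65} and
Ekeland's principle~\cite{Ek74}. The former is used in Section~4.5
of~\cite{DeZe09} for a Banach space G\"artner--Ellis theorem with $A$ finite
everywhere. Our point $\grad A(\mu)$ plays a role similar to that of Ney's
dominating point~\cite{Ne84}. Inequality~\eqref{key} below is the classical
tilting estimate, with coordinatewise Chebyshev bounds as in~\cite{Bo26}, written
without normalising the measure. The covering in~(i) comes from the usual proof of
Varadhan's lemma, and the choice of $\widetilde M_T$ follows Remark~5
in~\cite{Bo26}.

\section{Proof of Theorem~\ref{t1}}

Both parts use Chebyshev's inequality in the following form: if
$(\al)_\ep\subset B_M$, then
\begin{equation}\label{cheb}
E_{T,M}(\mu)\ge e^{T(\ip{\mu}{\al}-|\mu|\ep)}\,\pr(\ze_T\in(\al)_\ep),
\quad \mu\in\R^d.
\end{equation}

(i)~Put $A:=\lal_D$. As $D\ge0$ and $D\not\equiv\infty$, we have $A(0)\le0$ and
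$A>-\infty$.

{\em Lower bound.} For any $M_T\to\infty$, inequality~\eqref{cheb} gives
\[
\liminf_{T\to\infty}\frac1T\ln E_{T,M_T}(\mu)
\ge\ip{\mu}{\al}-|\mu|\ep+p^-(\al,\ep).
\]
Letting $\ep\searrow0$ and taking the supremum over $\al$, we see that the
left-hand side is at least~$A(\mu)$.

{\em Upper bound.} For $k=1,2,\ldots,$ let
\[
\varphi_k(x):=\sup_{|\mu|\le k}(\ip{\mu}{x}-A(\mu)),\quad x\in\R^d.
\]
Then $0\le\varphi_k\le D$ and $\varphi_k(x)\le\varphi_k(y)+k|x-y|$ for all $x,y$.
In particular, $\varphi_k$ is finite and continuous. For each $\al$,
\[
\limsup_{T\to\infty}\frac1T\ln\exn(e^{T\varphi_k(\ze_T)};\,\ze_T\in(\al)_\ep)
\le\varphi_k(\al)+k\ep+p^+(\al,\ep),
\]
and the right-hand side tends to $\varphi_k(\al)-D(\al)\le0$ as $\ep\searrow0$.
Hence the expectation is $o(e^{T/k})$ for some $\ep=\ep(\al,k)>0$. Finitely many
of these neighbourhoods cover $B_k$, so there is a $T_k$ such that
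\[
\exn(e^{T\varphi_k(\ze_T)};\,\ze_T\in B_k)\le e^{T/k},\quad T\ge T_k.
\]
By the definition of $\varphi_k$, it follows that
\begin{equation}\label{upper}
\frac1T\ln E_{T,M}(\mu)\le A(\mu)+\frac1k
\quad\mbox{for }T\ge T_k,\ M\le k,\ |\mu|\le k.
\end{equation}
We may take the $T_k$ strictly increasing to infinity, with $T_1>0$. Set $k(T):=k$
on $[T_k,T_{k+1})$, $k(T):=1$ for $T<T_1$, and $\widetilde M_T:=\sqrt{k(T)}$. If
$M_T=O(\widetilde M_T)$ and $\mu$ is fixed, then \eqref{upper} applies with
$M=M_T$ and $k=k(T)$ for all large~$T$. Since $k(T)\to\infty$, this and the lower
bound prove~\eqref{wsff}.

\medskip

(ii)~Fix a function $M_T\to\infty$ for which \eqref{wsff} holds, and write
$E_T:=E_{T,M_T}$. Put $D:=\lal_A$ and $U:=\intr{\dom A}$, and choose $\nu\in U$
and $r>0$ with $\nu+B_r\subset U$. The function $D$ is convex, and
$D\ge-A(0)\ge0$ because $E_T(0)\le1$. It is finite at $\grad A(\nu)$, since $A$
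lies above its tangent plane at~$\nu$. It remains to verify~\eqref{lldp}.

{\em Upper bound.} From \eqref{cheb} and \eqref{wsff},
\[
p^+(\al,\ep)\le A(\mu)-\ip{\mu}{\al}+|\mu|\ep .
\]
Letting $\ep\searrow0$ and taking the infimum over $\mu$ yields
$\lim_{\ep\searrow0}p^+(\al,\ep)\le-D(\al)$.

{\em Lower bound.} Fix $\al\in\dom D$ and $\ep>0$. As $p^-\le p^+$, it suffices to
show that $p^-(\al,\ep)\ge-D(\al)$. The function
\[
F(\mu):=A(\mu)-\ip{\mu}{\al}+\ep\sqrt{1+|\mu|^2}
\]
is convex and differentiable on the open convex set~$U$, and
$F(\mu)\ge\ep|\mu|-D(\al)$.

We first check that $F$ attains its infimum over~$U$. Take $\mu_n\in U$ with
$F(\mu_n)\to\inf_UF$. Replacing $\mu_n$ by a minimum point of $F$ on the segment
$[\nu,\mu_n]$, we may assume that $\ip{\grad F(\mu_n)}{\nu-\mu_n}\ge0$. Then, by
convexity, for $|h|\le r$,
\[
F(\nu+h)\ge F(\mu_n)+\ip{\grad F(\mu_n)}{\nu+h-\mu_n}
\ge F(\mu_n)+\ip{\grad F(\mu_n)}{h}.
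\]
Maximising over $h$ and using the lower bound for $F$, we get
\[
\ep|\mu_n|+r|\grad F(\mu_n)|\le D(\al)+\max_{|h|\le r}F(\nu+h)<\infty.
\]
Since $|\grad F-\grad A|\le|\al|+\ep$, both $\mu_n$ and $\grad A(\mu_n)$ are
bounded. So $\{\mu_n\}$ has a limit point $\mu$, and steepness rules out
$\mu\in\partial\dom A$. Thus $\mu\in U$, and $F(\mu)=\inf_UF$ by continuity.

The equation $\grad F(\mu)=0$ reads
\[
\beta:=\grad A(\mu)=\al-\frac{\ep\mu}{\sqrt{1+|\mu|^2}}.
\]
Hence $\beta\in(\al)_\ep$, and $\ip{\mu}{\beta}<\ip{\mu}{\al}$ unless $\mu=0$.
In either case there is an $\eta>0$ such that all points $x$ of the cube
$Q:=\beta+(-\eta,\eta)^d$ satisfy
\begin{equation}\label{cube}
x\in(\al)_\ep,\qquad \ip{\mu}{x}\le\ip{\mu}{\al}.
\end{equation}
Let $u$ run over the $2d$ vectors $\pm e_1,\ldots,\pm e_d$, where $\{e_j\}$ is the
standard basis of~$\R^d$. As $\beta=\grad A(\mu)$, we can fix a $\de>0$ so small
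that
\begin{equation}\label{diff}
A(\mu+\de u)-\de(\ip{u}{\beta}+\eta)<A(\mu)\quad\mbox{for all }u.
\end{equation}
Every $x\in\R^d$ either lies in $Q$, and then satisfies~\eqref{cube}, or has
$\ip{u}{x-\beta}\ge\eta$ for some~$u$. Therefore
\[
e^{T\ip{\mu}{x}}\le e^{T\ip{\mu}{\al}}\ind(x\in(\al)_\ep)
+\sum_u e^{T\ip{\mu}{x}+T\de(\ip{u}{x-\beta}-\eta)}.
\]
Integrating over $B_{M_T}$ with respect to the distribution of $\ze_T$, we obtain
\begin{equation}\label{key}
E_T(\mu)\le e^{T\ip{\mu}{\al}}\,\pr(\ze_T\in(\al)_\ep)
+\sum_u e^{-T\de(\ip{u}{\beta}+\eta)}E_T(\mu+\de u).
\end{equation}
By \eqref{wsff} and \eqref{diff}, the last sum is $o(E_T(\mu))$ as $T\to\infty$.
Consequently,
\[
p^-(\al,\ep)\ge A(\mu)-\ip{\mu}{\al}\ge-D(\al),
\]
which completes the proof.\hfill$\Box$

\end{document}
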